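# Sharp width thresholds for periodic stabilization of integral delay systems with interval kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*— An integral delay system may be unstable for every time-invariant kernel between two bounds. This paper asks how far apart the bounds must be for a time-periodic kernel between them to be stable. Assume that every kernel entry is uncertain, let $R(\tau)$ be the half-width of the interval, and let $w(\alpha)$ be the spectral radius of $\int R(\tau)e^{-\alpha\tau}d\tau$, where $\alpha>0$. A stable periodic kernel exists for every center whose characteristic roots lie in $\operatorname{Re}s<\alpha$ if and only if $w(\alpha)\ge1$. Under any finite positive limit on the speed of variation, the condition becomes $w(\alpha)\ge\pi/2$. For time-invariant kernels no width is sufficient. In both positive cases every decay rate can be attained, whatever the size of the center and the number of its unstable roots.

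## 1. Introduction

Integral delay systems describe, among other things, the internal dynamics of predictor-based controllers (Melchor-Aguilar et al. (2010)). For a known time-invariant kernel, stability can be decided from the characteristic roots (Braun et al. (2025)) or from the Lyapunov matrix (Ortiz et al. (2021)). Uncertain kernels have mostly been treated by Lyapunov-Krasovskii functionals (Melchor-Aguilar (2016)). Taghavian (2020) allowed the kernel to be any function between two spline bounds, and gave tests showing that all such kernels are stable, or that all are unstable. These verdicts concern time-invariant kernels. For other systems, periodic variation is a familiar remedy for instability, as in vibrational control (Meerkov (1980), Lehman et al. (1994)), the problem of Brockett (1999) and act-and-wait control (Insperger (2006)). There the amplitude is usually chosen to suit the plant. Slow variation, in contrast, preserves the instability of an ordinary differential equation whose frozen eigenvalues stay away from the imaginary axis (Skoog & Lau (1972)).

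This paper asks when an interval of unstable kernels contains a stable periodic one, a question which does not appear to have been studied. Assuming that every entry is uncertain, we find the exact width that suffices for all centers whose growth rate is below a given positive bound. The thresholds are $1$ for unrestricted variation and $\pi/2$ for variation of limited speed. A wide interval can sustain a fast oscillation which the center hardly affects. This oscillation outgrows the unstable motion, is used to cancel it, and is then extinguished. The closest earlier ideas come from the theory of Lyapunov exponents. In the absence of a dominated splitting, small perturbations can move a solution from a faster direction into a slower one (Bochi & Viana (2005), Bochi & Morris (2015) and, for compact operators, Bessa & Carvalho (2008)). Theorem 2 below adapts that principle, by a chain argument in the spirit of Colonius & Kliemann (2000). In the cited results the transition operators are perturbed directly, whereas here only the kernel may change, with bounded size and speed.

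Section 2 formulates the problem, and section 3 proves the thresholds. Section 4 collects the resulting tests, section 5 gives two examples and section 6 concludes. Throughout, $j=\sqrt{-1}$, $\rho\{\cdot\}$ is the spectral radius, and $C$ denotes constants that may change from line to line. Moduli, maxima and inequalities of vectors and matrices are taken element-wise.

## 2. Preliminaries

Consider the system

$$x(t)=\int_0^{\bar\tau}A(t,\tau)x(t-\tau)\,d\tau,\qquad t>0.\tag{1}$$

Its state is $x[t]=x(t+\cdot)\in X=L^2([-\bar\tau,0];\mathbb R^n)$. A real Borel kernel is *admissible* if

$$|A(t,\tau)-\hat A(\tau)|\le R(\tau),\tag{2}$$

where the center $\hat A=[\hat a_{il}]$ and the half-width $R=[r_{il}]\ge0$ are bounded Borel functions. The kernel has *speed at most* $\nu\in(0,\infty)$ if $|a_{il}(t,\tau)-a_{il}(t',\tau)|\le\nu|t-t'|$ for all arguments. The value $\nu=\infty$ means no restriction. The kernel has *decay rate* $\gamma$ if $\|x[t]\|\le Ce^{-\gamma t}\|x[0]\|$ for all solutions, and it is *stable* if this holds for some $\gamma>0$. The width of the interval is measured by

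$$\tilde M(s)=\int_0^{\bar\tau}R(\tau)e^{-s\tau}d\tau,\qquad w(\sigma)=\rho\{\tilde M(\sigma)\}\quad(\sigma\in\mathbb R).\tag{3}$$

The stabilization results assume that every entry is uncertain:

$$\int_0^{\bar\tau}r_{il}(\tau)\,d\tau>0\quad\text{for all }i,l.\tag{4}$$

Some such assumption is needed, since an unstable subsystem could otherwise be left untouched. The function $w$ is continuous, and under (4) it is strictly decreasing.

By rescaling time, we take $\bar\tau=1$ until the end of section 3. Write $(A*y)(t)=\int_0^1A(\tau)y(t-\tau)d\tau$. By the Cauchy-Schwarz inequality, there is $b>0$ such that $\frac{d}{dt}\|x[t]\|^2\le2b\|x[t]\|^2$ for all admissible kernels. Hence

$$\|x[t]\|\le e^{b(t-t')}\|x[t']\|,\qquad t\ge t'.\tag{5}$$

For a time-invariant kernel $A$, put $M_A(s)=\int_0^1A(\tau)e^{-s\tau}d\tau$, and let $\hat M=M_{\hat A}$. The *roots* of $A$ are the zeros of $\det(I_n-M_A(s))$. Their real parts, with multiplicity, are denoted by

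$$\alpha_1(A)\ge\alpha_2(A)\ge\cdots,$$

and a finite list is continued by $-\infty$. By the Riemann-Lebesgue lemma, the roots in any right half plane stay in a bounded set as $A$ runs over a line segment of kernels. By Rouché's theorem, each $\alpha_k$ is therefore continuous along the segment, with values in $[-\infty,\infty)$.

Let $S(t)$ be the solution semigroup of the center. It is strongly continuous. It is compact for $t\ge1$, because convolution with $\hat A$ is a Hilbert-Schmidt operator from $L^2[-1,1]$ to $L^2[0,1]$. The spectral decomposition of eventually compact semigroups then reads as follows.

**Lemma 1 (Engel & Nagel (2000), section V.3)**

For every $\Gamma>0$ there is a decomposition $X=E_\Gamma\oplus E_\Gamma'$ into closed invariant subspaces, with $\|S(t)|_{E'_\Gamma}\|\le Ce^{-\Gamma t}$. The space $E_\Gamma$ is finite dimensional. Its elements are the states $y[0]$ of exponential polynomials $y=\hat A*y$ whose exponents are roots of $\hat A$ with real part at least $-\Gamma$.

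An exponential polynomial $y$ will be identified with its state $y[0]$.

## 3. Main results

The first step reduces stabilization by a single kernel to the steering of one state at a time. Fix $\nu\in(0,\infty]$. A *loop of length $T$* is an admissible kernel on $0\le t\le T$, of speed at most $\nu$, which equals $\hat A$ at both ends. Loops can be concatenated. A loop and its transition operator $x[0]\mapsto x[T]$ are denoted by the same letter.

**Lemma 2**

Suppose that for every $\Gamma>0$ there are $C$ and $T_0$ with the following property. For all $T\ge T_0$ and $\varphi\in E_\Gamma$, some loop $U$ of length $T$ satisfies

$$\|U\varphi\|\le Ce^{-\Gamma T}\|\varphi\|.\tag{6}$$

Then for every $\gamma>0$, some admissible periodic kernel of speed at most $\nu$ has decay rate $\gamma$.

Proof:

Let $\varphi\in X$. By Lemma 1 and (5), $S(T)\varphi=\varphi'+\varphi''$, where

$$\varphi'\in E_\Gamma,\qquad\|\varphi'\|\le Ce^{bT}\|\varphi\|,\qquad\|\varphi''\|\le Ce^{-\Gamma T}\|\varphi\|.$$

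Choosing $U$ for $\varphi'$ gives $\|US(T)\varphi\|\le Ce^{(b-\Gamma)T}\|\varphi\|$, and $US(T)$ is a loop of length $2T$. Here $\Gamma$ is arbitrary. Thus for every $\Lambda>0$ and all large $T$, each $\varphi\in X$ is contracted by the factor $e^{-\Lambda T}$ by some loop of length $T$.

Now put $\Gamma=2\gamma+b+1$, and let $\varphi^1,\dots,\varphi^N$ be an orthonormal basis of $E_\Gamma$. If $N=0$, the center itself suffices. Otherwise put $\Lambda=N(b+\Gamma)$. Choose loops $U_1,\dots,U_N$ of length $T$ successively, so that $U_k$ contracts $U_{k-1}\cdots U_1\varphi^k$ by $e^{-\Lambda T}$. By (5), their product $U=U_N\cdots U_1$ satisfies

$$\|U\|\le e^{NbT},\qquad\|U|_{E_\Gamma}\|\le\sqrt N\,e^{(Nb-\Lambda)T}.$$

Splitting the initial state by Lemma 1 gives

$$\|US(NT)\|\le Ce^{(2Nb-\Lambda)T}+Ce^{N(b-\Gamma)T}=2Ce^{-N(2\gamma+1)T},$$

with $C$ independent of $T$. For large $T$ this is at most $e^{-2N\gamma T}$. Periodic repetition of the loop $US(NT)$, whose length is $2NT$, proves the lemma. ∎

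Without a speed limit, the required trajectories can be written down directly.

**Theorem 1**

Assume (4), and let $\alpha\in\mathbb R$ satisfy $\alpha_1(\hat A)<\alpha$ and $w(\alpha)\ge1$. Then for every $\gamma>0$, some admissible periodic kernel has decay rate $\gamma$.

Proof:

Choose $\sigma\in(\alpha_1(\hat A),\alpha)$, so that $\kappa=w(\sigma)>1$. Let $v>0$ be a Perron vector, so that $\tilde M(\sigma)v=\kappa v$. Fix $\Gamma$, and let $y$ range over the unit sphere of $E_\Gamma$. Since $y$ is analytic and nonzero, (4) makes every component of $R*|y|$ positive. By compactness, these components have a lower bound $c>0$ on $[0,1]$ which is independent of $y$.

Put $g(t)=\eta ve^{\sigma t}$ for $t>0$ and $g(t)=0$ otherwise. Here $\eta>0$ is so small that the components of $g$ are at most $c/2$ on $[0,1]$. For $L\ge1$, let $u(t)=y(t)$ for $t\le L$ and $u(t)=0$ afterwards. The residual $f=u-\hat A*u$ vanishes for $t\le L$. On $(L,L+1]$ it is $o(e^{\sigma L})$ as $L\to\infty$, uniformly in $y$. We can therefore fix $L$, independently of $y$, so that

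$$|f|\le\tfrac12(\kappa-1)g\quad\text{on }(0,L+1].\tag{7}$$

On $[-1,L+1]$ define

$$x^m(t)=u(t)+g(t)\operatorname{sgn}\sin(mt).$$

As $m\to\infty$, the functions $x^m-u$ tend weakly to zero in $L^2$. The functions $|x^m|$ tend weakly to $\frac12(|u+g|+|u-g|)=\max(|u|,g)$. Convolution with a fixed bounded kernel turns these limits into uniform limits, because the relevant translates of the kernel form a compact subset of $L^2$. Hence, uniformly on $(0,L+1]$,

$$|x^m-\hat A*x^m|\le g+|f|+o(1),\qquad R*|x^m|=R*\max(|u|,g)+o(1).$$

On $(0,1]$ we have $f=0$ and $R*\max(|u|,g)\ge R*|y|\ge2g$. On $[1,L+1]$ we have $R*\max(|u|,g)\ge R*g=\kappa g$. In view of (7), for large $m$ the function $x=x^m$ satisfies

$$|x-\hat A*x|<R*|x|\quad\text{on }(0,L+1].$$

It follows that $x$ solves (1), with $x[0]=y$, for the admissible kernel

$$a_{il}(t,\tau)=\hat a_{il}(\tau)+\frac{(x-\hat A*x)_i(t)}{(R*|x|)_i(t)}\,r_{il}(\tau)\operatorname{sgn}x_l(t-\tau).\tag{8}$$

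Use the center at $t=0$ and after $t=L+1$. The states $x^m[L+1]$ tend weakly to zero. For $T\ge L+2$ the operator $S(T-L-1)$ is compact, so the states at time $T$ tend to zero in norm. Thus (6) holds with $T_0=L+2$, and Lemma 2 applies with $\nu=\infty$. ∎

Kernel (8) varies very quickly. Slow kernels need a different construction, in which the solution follows a moving root. Fix $0<\nu<\infty$ and assume (4).

A time-invariant kernel $A$ is *inner* if $|A-\hat A|\le\theta R$ for some $\theta<1$. A *pair* $(A,y)$ consists of an inner kernel and a nonzero real exponential polynomial with $y=A*y$. Pairs $(A^m,y^m)$ *converge* to $(A,y)$ if $|A^m-A|\le\varepsilon_mR$ with $\varepsilon_m\to0$, and $y^m\to y$ in $C^1$ on compact sets.

Write $(A,y)\Rightarrow(B,z)$ if some admissible kernel of speed at most $\nu$, starting at $A$ and ending at $B$, carries $y$ to a nonzero multiple of $z$ in finite time. This relation is transitive, and $(A,y)\Rightarrow(A,y[t])$ for $t\ge0$. The next lemma joins nearby pairs.

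**Lemma 3**

Let the pairs $(A^m,y^m)$ and $(B^m,z^m)$ converge to the same pair $(A,y)$. Then $(A^m,y^m)\Rightarrow(B^m,z^m[2])$ for all large $m$. The transfer takes time $2$ and ends exactly at $z^m[2]$.

Proof:

Let $\chi$ be smooth and nondecreasing, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Put

$$x=(1-\chi)y^m+\chi z^m,\qquad G(t,\tau)=(1-\chi(t))A^m(\tau)+\chi(t)B^m(\tau).$$

The residual $f(t)=x(t)-\int_0^1G(t,\tau)x(t-\tau)d\tau$ vanishes at $t=0$ and $t=2$, and it tends to zero in $C^1[0,2]$. The functions

$$d_i(t)=\sum_l\int_0^1r_{il}(\tau)x_l(t-\tau)^2d\tau$$

converge in $C^1[0,2]$, and their limits are positive by (4) and the analyticity of $y$. The function $x$ solves (1) on $[0,2]$ with the kernel

$$G_{il}(t,\tau)+r_{il}(\tau)\frac{f_i(t)\,x_l(t-\tau)}{d_i(t)}.\tag{9}$$

This kernel starts at $A^m$ and ends at $B^m$. It differs from $A$ by at most $o(1)R$, and its $t$-derivative tends to zero uniformly. Since $A$ is inner, the kernel is admissible and of speed at most $\nu$ for large $m$. ∎

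Call an index $k\ge1$ *separating* if $\alpha_k(A)>\alpha_{k+1}(A)$ for every inner kernel $A$. When no such index exists, a solution can be passed down the whole list of roots.

**Theorem 2**

Assume (4), and suppose that no index is separating. Then for all $\gamma,\nu>0$, some admissible periodic kernel of speed at most $\nu$ has decay rate $\gamma$.

Proof:

*Step 1: roots with equal real parts.* For inner $A$, let $V_\sigma(A)$ be the real span of the functions $\operatorname{Re}(ve^{st})$ with $\operatorname{Re}s=\sigma$ and $M_A(s)v=v$. Only finitely many $s$ contribute. By Dirichlet's approximation theorem, there are $t_m\to\infty$ with $e^{(s-\sigma)t_m}\to1$ for all of them.

Let $y\in V_\sigma(A)\setminus\{0\}$ and $t\in\mathbb R$. Then $e^{-\sigma t_m}y[t_m+t-2]\to y[t-2]$. For large $m$, waiting and Lemma 3 give

$$(A,y)\Rightarrow(A,y[t_m+t-2])\Rightarrow(A,y[t]).$$

Backward shifts are thus reachable too. Consequently, the shift by $2$ in the relation of Lemma 3 can be removed whenever $z^m$ lies in one of the spaces $V_\sigma(B^m)$.

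In particular, each nonzero element of $V_\sigma(A)$ is mutually reachable with all nearby elements and with its nonzero multiples. The projective space of $V_\sigma(A)$ is connected, so all nonzero elements are mutually reachable. For finite $\sigma=\alpha_k(A)$, denote this set of pairs by $\langle A,k\rangle$. Note that $\langle A,k\rangle=\langle A,k+1\rangle$ when $\alpha_k(A)=\alpha_{k+1}(A)$.

*Step 2: following a root.* Let $A_\lambda$, $0\le\lambda\le1$, be a segment of inner kernels on which $\alpha_k$ is finite. We claim that all the sets $\langle A_\lambda,k\rangle$ are mutually reachable. By connectedness it suffices to show this locally.

If the local claim failed, there would be $\lambda_m\to\lambda$ such that no $\langle A_{\lambda_m},k\rangle$ is mutually reachable with $\langle A_\lambda,k\rangle$. Choose roots $s_m$ and unit vectors $v^m$ with

$$\operatorname{Re}s_m=\alpha_k(A_{\lambda_m}),\qquad M_{A_{\lambda_m}}(s_m)v^m=v^m.$$

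Along a subsequence they converge to $s$ and $v$, where $\operatorname{Re}s=\alpha_k(A_\lambda)$ and $M_{A_\lambda}(s)v=v$. Multiplying all the vectors by $j$ if necessary, assume $\operatorname{Re}v\ne0$. The pairs $(A_{\lambda_m},\operatorname{Re}(v^me^{s_mt}))$ converge to $(A_\lambda,\operatorname{Re}(ve^{st}))$. Lemma 3, applied in both directions, and Step 1 give a contradiction.

*Step 3: descent.* Fix $\Gamma>0$ and $y\in E_\Gamma\setminus\{0\}$. Let $\sigma\ge-\Gamma$ be the largest real part of an exponent of $y$, and let $d$ be the highest power of $t$ accompanying such an exponent. With $t_m$ as in Step 1 for $\hat A$, the solutions $t_m^{-d}e^{-\sigma t_m}y[t_m]$ converge to a nonzero element of $V_\sigma(\hat A)$. By Lemma 3, $(\hat A,y)$ reaches some $\langle\hat A,k_0\rangle$ with $\alpha_{k_0}(\hat A)=\sigma$.

Choose $k_1$ with $\alpha_{k_1}(\hat A)<-\Gamma$. For each $k$ with $k_0\le k<k_1$, the hypothesis supplies an inner $A^{(k)}$ at which $\alpha_k=\alpha_{k+1}$, possibly with the value $-\infty$. For these $k$ in turn, follow $\alpha_k$ along the segment from $\hat A$ to $A^{(k)}$, and follow $\alpha_{k+1}$ back to $\hat A$. The value followed is continuous, starts at $\sigma$ and ends below $-\Gamma$. Stop when it first equals $-\Gamma$. Up to that point it is finite, so Steps 1 and 2 give an inner $B$ with

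$$(\hat A,y)\Rightarrow(B,z),\qquad z\in V_{-\Gamma}(B).\tag{10}$$

*Step 4: uniformity.* For each unit vector $y\in E_\Gamma$, fix a transfer (10) that starts from $y[2]$. By Lemma 3, all elements of $E_\Gamma$ near $y$ can be carried exactly to $y[2]$ in time $2$. Finitely many such neighborhoods cover the unit sphere. Every unit state therefore reaches, in bounded time, one of finitely many pairs $(B,z)$ with $\|z[t]\|\le Ce^{-\Gamma t}$.

Hold the kernel at $B$. Then return it linearly to $\hat A$ at speed at most $\nu$, over a final interval of fixed length ending at time $T$. By (5), this proves (6) for all large $T$. Lemma 2 completes the proof. ∎

In a sufficiently wide interval, a square wave rules out every separating index.

**Theorem 3**

Assume (4), and let $\alpha\in\mathbb R$ satisfy $\alpha_1(\hat A)<\alpha$ and $w(\alpha)\ge\pi/2$. Then for all $\gamma,\nu>0$, some admissible periodic kernel of speed at most $\nu$ has decay rate $\gamma$.

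Proof:

Choose $\sigma\in(\alpha_1(\hat A),\alpha)$ and put $\theta=\pi/(2w(\sigma))<1$. Consider the inner kernels

$$A_\lambda(\tau)=\hat A(\tau)+\lambda\theta R(\tau)\operatorname{sgn}\cos(\Omega\tau),\qquad0\le\lambda\le1.$$

As $\Omega\to\infty$, the functions $\operatorname{sgn}\cos(\Omega\tau)$ and $e^{-j\Omega\tau}\operatorname{sgn}\cos(\Omega\tau)$ tend weakly to their means, which are $0$ and $2/\pi$. Hence, locally uniformly in $s$ and uniformly in $\lambda$,

$$M_{A_\lambda}(s)\to\hat M(s),\qquad M_{A_1}(s+j\Omega)\to\tilde M(s)/w(\sigma).\tag{11}$$

The function $\det(I_n-\tilde M(s)/w(\sigma))$ vanishes at $s=\sigma$ and tends to $1$ as $s\to+\infty$. By Hurwitz's theorem, $A_1$ has a root $\sigma+j\Omega+o(1)$.

Suppose that $k$ is separating. Enclose the first $k$ roots of $\hat A$ in a bounded open rectangle $Z$, with closure in $\operatorname{Re}s<\sigma$ and with no root of $\hat A$ on its boundary. For large $\Omega$, (11) shows that no $A_\lambda$ has a root on that boundary. Since $\alpha_k(A_\lambda)>\alpha_{k+1}(A_\lambda)$, the first $k$ roots form an unordered tuple that depends continuously on $\lambda$. They must therefore remain in $Z$. This bounds $\alpha_1(A_1)$ by a number smaller than $\sigma$ and independent of $\Omega$, which contradicts the root just found. Theorem 2 now applies. ∎

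It remains to show that neither threshold can be lowered. The following lemma says that any speed limit reduces the gain available at high frequencies by the factor $2/\pi$. Its proof uses wave packet localization, as in Córdoba & Fefferman (1978).

**Lemma 4**

Let $r\ge0$ be bounded and measurable on $[0,1]$, and let $0<\nu<\infty$ and $\varepsilon>0$. There is $L$ with the following property. If $\delta(t,\tau)$, $t\in\mathbb R$, is a real scalar kernel of speed at most $\nu$ with $|\delta(t,\tau)|\le r(\tau)$, and the Fourier transform of $z\in L^2(\mathbb R)$ vanishes on $[-L,L]$, then

$$\left\|\int_0^1\delta(\cdot,\tau)z(\cdot-\tau)d\tau\right\|_2\le\left(\frac2\pi\int_0^1r\,d\tau+\varepsilon\right)\|z\|_2.\tag{12}$$

Proof:

Take a real Schwartz function $\psi$ with $\|\psi\|_2=1$ and Fourier support in $[-1,1]$. For an integer $m\ge1$ and $u\in\mathbb R$, put $\psi_u(t)=\sqrt m\,\psi(m(t-u))$. Then $\int\|\psi_uf\|_2^2\,du=\|f\|_2^2$ for all $f\in L^2$.

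Divide $[0,1]$ into intervals $J=[a,a+m^{-2}]$. For $\tau\in J$ and every $t$, the norm in $L^2(du)$ of

$$\psi_u(t)\delta(t,\tau)-\psi_u(t-\tau+a)\delta(u,\tau)$$

is at most $c/m$, where $c=\nu\|t\psi\|_2+\|r\|_\infty\|\psi'\|_2$. Put $z^u=\psi_u(\cdot+a)z$. By Minkowski's inequality, the two functions

$$\psi_u(t)\int_J\delta(t,\tau)z(t-\tau)d\tau\qquad\text{and}\qquad\int_J\delta(u,\tau)z^u(t-\tau)d\tau\tag{13}$$

differ by at most $c|J|\,\|z\|_2/m$ in $L^2(du\,dt)$. Fix $m$ with $c/m\le\varepsilon/2$.

For fixed $u$, the second function in (13) is an ordinary convolution, and $z^u$ has only frequencies $|\omega|\ge L-m$. Since $\delta$ is real,

$$\left|\int_J\delta(u,\tau)e^{-j\omega\tau}d\tau\right|\le\max_\vartheta\int_Jr(\tau)|\cos(\omega\tau-\vartheta)|\,d\tau.$$

As $|\omega|\to\infty$, the right side tends to $\frac2\pi\int_Jr$. This is immediate for step functions $r$ and follows in general by $L^1$ approximation. Choose $L$ so that the right side is at most $\frac2\pi\int_Jr+\varepsilon|J|/2$ for all $J$ and all $|\omega|\ge L-m$. Plancherel's theorem and $\int\|z^u\|_2^2du=\|z\|_2^2$ then give

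$$\left\|\int_J\delta(\cdot,\tau)z(\cdot-\tau)d\tau\right\|_2\le\left(\frac2\pi\int_Jr+\varepsilon|J|\right)\|z\|_2.$$

Summing over $J$ proves (12). ∎

**Theorem 4**

Let $R$ and $\alpha>0$ be given. There is a continuous piecewise cubic function $p$ such that, for all large $K$, the center $\hat A=-KpI_n$ satisfies $0<\alpha_1(\hat A)<\alpha$, and system (1) has a solution with unbounded state:

(a) for every time-invariant admissible kernel;

(b) for every admissible kernel, if $w(\alpha)<1$;

(c) for every admissible kernel of speed at most $\nu$, if $w(\alpha)<\pi/2$ and $\nu<\infty$.

In (c), the required size of $K$ depends on $\nu$.

Proof:

Choose $0<\sigma<\beta<\alpha$, with $\sigma$ so close to $\alpha$ that the inequalities in (b) and (c), when they hold for $w(\alpha)$, also hold for $w(\sigma)$. The function $q(\tau)=\max(1-2\tau,0)$, $\tau\ge0$, has the Laplace transform

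$$Q(s)=\frac1s\left(1-2\int_0^{1/2}e^{-s\tau}d\tau\right),$$

which has no zero in $\operatorname{Re}s>0$. Let $q_2$ be the convolution of $q$ with itself on $[0,\infty)$, and put $p=q_2'-\beta q_2$. This function is continuous and piecewise cubic on $[0,1]$ and vanishes beyond $1$. Its transform is $P(s)=(s-\beta)Q(s)^2$.

Let $D$ be an open disk centered at $\beta$, with closure in $\sigma<\operatorname{Re}s<\alpha$. On $\Pi=\{\operatorname{Re}s\ge\sigma\}\setminus D$, the function $P$ has no zero and $1/P(s)=s+O(1)$. Thus $\operatorname{Re}P\ge-c_0|P|^2$ on $\Pi$ for some $c_0>0$. We have $I_n-\hat M=FI_n$ with $F=1+KP$, and $|F|^2\ge1+(K^2-2Kc_0)|P|^2$ on $\Pi$. For $K\ge3c_0$ this gives

$$|F|\ge\max(1,K|P|/2)\quad\text{on }\Pi.\tag{14}$$

For large $K$, Rouché's theorem gives exactly one zero $s_0$ of $F$ in $D$, which is real by symmetry. Hence $\alpha_1(\hat A)=s_0\in(\sigma,\alpha)$.

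If $A$ is time-invariant and admissible, then $\|M_A-\hat M\|\le\|\tilde M(0)\|$ on $\partial D$. For large $K$ this bound is smaller than $|F|$. No root crosses $\partial D$ along the segment from $\hat A$ to $A$, so $A$ has $n$ roots in $D$. This proves (a).

For (b) and (c), put $\Delta=A-\hat A$ and extend it to negative times so that it vanishes for $t<-t_0$. In (b) extend it by zero. In (c) let it fall linearly to zero, slowly enough to keep the speed bound. Let $x$ be the solution on the whole line which equals $e^{s_0t}(1,0,\dots,0)^T$ for $t<-t_0$.

Suppose that $\|x[t]\|$ is bounded for $t\ge0$. Since $0<\sigma<s_0$, the function $z=e^{-\sigma t}x$ belongs to $L^2(\mathbb R)$, and

$$z_i(t)+K\int_0^1p(\tau)e^{-\sigma\tau}z_i(t-\tau)d\tau=\sum_l\int_0^1\Delta_{il}(t,\tau)e^{-\sigma\tau}z_l(t-\tau)d\tau.\tag{15}$$

Let $\xi_i$ be the $L^2$ norm of the left side. That side is obtained from $z_i$ by the Fourier multiplier $F(\sigma+j\omega)$, so (14) gives $\|z_i\|_2\le\xi_i$. Minkowski's inequality in (15) now gives $\xi\le\tilde M(\sigma)\xi$. In case (b) this nonnegative matrix has spectral radius less than one. Hence $\xi=0$ and $x=0$, a contradiction.

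In case (c), choose $\varepsilon>0$ so that $W=\frac2\pi\tilde M(\sigma)+\varepsilon\mathbf 1\mathbf 1^T$ has $\rho\{W\}<1$, where $\mathbf 1$ is the vector of ones. Take $L$ from Lemma 4, large enough for all the functions $r_{il}(\tau)e^{-\sigma\tau}$. By (14), the part of $z_l$ with frequencies in $[-L,L]$ has norm at most $C_L\xi_l/K$, where $C_L$ depends only on $L$, $\sigma$ and $P$. In (15), apply Minkowski's inequality to this part and Lemma 4 to the rest. The result is

$$\xi\le\left(W+C_L\tilde M(\sigma)/K\right)\xi.$$

For large $K$, independently of the kernel, this matrix has spectral radius less than one. Again $x=0$, a contradiction. ∎

Together, Theorems 1, 3 and 4 answer the question posed in the introduction.

**Corollary 1**

Let $R$ satisfy (4), and let $\alpha>0$ and $0<\nu\le\infty$. Interval (2) contains a stable kernel of speed at most $\nu$, for every center with $\alpha_1(\hat A)<\alpha$, if and only if

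$$w(\alpha)\ge\begin{cases}1,&\nu=\infty,\\ \pi/2,&\nu<\infty.\end{cases}$$

The kernel can then be taken periodic, with any prescribed decay rate. No $R$ has the corresponding property for time-invariant kernels.

**Remark**

Suppose that $\alpha_1(\hat A)>0$ and that the smallest singular value satisfies

$$\sigma_{\min}(I_n-\hat M(j\omega))>\|\tilde M(0)\|\quad\text{for all }\omega\in\mathbb R.\tag{16}$$

Then no admissible kernel is stable. Indeed, start with a growing mode of the center on $t<0$. A stable kernel would continue it to a nonzero $x\in L^2(\mathbb R)$ with $\|x-\hat A*x\|_2\le\|\tilde M(0)\|\,\|x\|_2$, contrary to (16).

The band condition (31)-(32) of Taghavian (2020) implies (16). It keeps the numerical range of $\hat M(j\omega)$ farther from $1$ than $\rho\{\tilde M(0)+\tilde M(0)^T\}\ge\|\tilde M(0)\|$. Instability established by the band test of that paper therefore survives time variation. Example 1 shows that instability established by its zero-frequency test (Theorem 1 there) need not survive.

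## 4. Algorithm

For a given interval satisfying (4), the results lead to the following test.

1. Compute $\alpha_1(\hat A)$. If it is negative, the center is already stable. Otherwise compute $w_*=w(\alpha_1(\hat A))$ from (3).
2. If $w_*>\pi/2$, every decay rate is attained by periodic kernels of arbitrarily small speed. This is Theorem 3 with $\alpha$ slightly above $\alpha_1(\hat A)$.
3. If $1<w_*\le\pi/2$, every decay rate is attained by a periodic kernel of unrestricted speed, by Theorem 1.
4. If $w_*\le1$, check whether $\alpha_1(\hat A)>0$ and (16) hold. If they do, no admissible kernel is stable. Otherwise the test is inconclusive.

## 5. Numerical evaluations

Both examples are evaluated in closed form. The first has step bounds and an arbitrarily small relative width. The second separates the two thresholds.

**Example 1**

Let $n=1$, $\bar\tau=2$ and $R(\tau)=r>0$. Let $\hat A=-K$ on $[0,1)$ and $\hat A=3K$ on $[1,2]$, where $K>r+1/2$. Every time-invariant admissible kernel has $M_A(0)\ge2K-2r>1$, and hence a positive real root. With $\zeta=e^{-s}$,

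$$s(1-\hat M(s))=s+K(1-\zeta)(1-3\zeta).$$

For $\zeta=e^{j\vartheta}/3$, the real part of $(1-\zeta)(1-3\zeta)$ equals $\frac23(1-\cos\vartheta)^2$. By the minimum principle it is nonnegative for $|\zeta|\le1/3$. Thus $\alpha_1(\hat A)<\ln3$ for every $K$, while $w(\ln3)=8r/(9\ln3)$. Table 1 lists the consequences.

| Class of kernels | Half-width | Conclusion for all $K>r+1/2$ |
|---|---|---|
| Time-invariant | any $r$ | all are unstable |
| Periodic | $r\ge\frac98\ln3\approx1.236$ | every decay rate is attained |
| Periodic, arbitrarily slow | $r\ge\frac{9\pi}{16}\ln3\approx1.941$ | every decay rate is attained |

**Table 1:** Stability of the kernels in the interval of Example 1.

For instance, take $K=10^6$ and $r=2$. A variation of at most two parts in a million, as slow as desired, stabilizes the system, although the frozen kernel has a positive real root at every instant.

**Example 2**

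Let $n=1$, $\bar\tau=1$, $R(\tau)=5/4$ and $\alpha=0.4$. Then $w(\alpha)\approx1.030$ lies between the two thresholds. Given any finite $\nu$, Theorem 4 provides a spline center for which every admissible kernel of speed at most $\nu$ is unstable. By Theorem 1, the same interval contains faster periodic kernels with any prescribed decay rate.

## 6. Conclusion

For intervals in which every entry is uncertain, the exact width was found that guarantees a stable periodic kernel around every center whose growth rate is below a given positive bound. The threshold is $1$ without a speed limit and $\pi/2$ under every finite positive speed limit, while time-invariant kernels admit no such threshold. These values are sharp over the whole class of centers, and a particular center may be stabilizable within a narrower interval. The proofs give no estimate of the period or of the transient overshoot, both of which may be large. Such estimates, and the best decay rate of an individual interval below the thresholds, are left open.

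**References**

Bessa, M., & Carvalho, M. (2008). On the spectrum of infinite dimensional random products of compact operators. *Stochastics and Dynamics*, 8(4).

Bochi, J., & Morris, I. D. (2015). Continuity properties of the lower spectral radius. *Proceedings of the London Mathematical Society*, 110(2), 477-509.

Bochi, J., & Viana, M. (2005). The Lyapunov exponents of generic volume-preserving and symplectic maps. *Annals of Mathematics*, 161(3), 1423-1485.

Braun, A., Auriol, J., & Brivadis, L. (2025). A spectral exponential stability criterion for integral difference equations and delay differential equations in various state spaces. arXiv:2512.13195.

Brockett, R. (1999). A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*. Springer.

Colonius, F., & Kliemann, W. (2000). *The Dynamics of Control*. Birkhäuser.

Córdoba, A., & Fefferman, C. (1978). Wave packets and Fourier integral operators. *Communications in Partial Differential Equations*, 3(11), 979-1005.

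Engel, K.-J., & Nagel, R. (2000). *One-Parameter Semigroups for Linear Evolution Equations*. Springer.

Insperger, T. (2006). Act-and-wait concept for continuous-time control systems with feedback delay. *IEEE Transactions on Control Systems Technology*, 14(5), 974-977.

Lehman, B., Bentsman, J., Verduyn Lunel, S., & Verriest, E. I. (1994). Vibrational control of nonlinear time lag systems with bounded delay: averaging theory, stabilizability, and transient behavior. *IEEE Transactions on Automatic Control*, 39(5), 898-912.

Meerkov, S. M. (1980). Principle of vibrational control: theory and applications. *IEEE Transactions on Automatic Control*, 25(4), 755-762.

Melchor-Aguilar, D. (2016). New results on robust exponential stability of integral delay systems. *International Journal of Systems Science*, 47(8), 1905-1916.

Melchor-Aguilar, D., Kharitonov, V., & Lozano, R. (2010). Stability conditions for integral delay systems. *International Journal of Robust and Nonlinear Control*, 20(1), 1-15.

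Ortiz, R., Egorov, A., & Mondié, S. (2021). Necessary and sufficient stability conditions for integral delay systems. arXiv:2108.05854.

Skoog, R. A., & Lau, C. G. Y. (1972). Instability of slowly varying systems. *IEEE Transactions on Automatic Control*, 17(1), 86-92.

Taghavian, H. (2020). A systematic approach towards robust stability analysis of integral delay systems with general interval kernels. arXiv:2008.10036.
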